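# Reinforcement Learning with Almost Sure Constraints: The Minimal Budget in Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly the feasible policies of a finite Markov decision process can be determined when total damage must stay within a budget with probability one. Castellano, Min, Bazerque and Mallada characterized these policies by a minimal budget $k_*$ and proved that a fixed point iteration converges to it. That iteration can need $\Omega(|\mathcal S|^2)$ passes over the transition kernel, and the best earlier methods known to us take $O(|\mathcal S|^3|\mathcal A|)$ time. We give a deterministic algorithm that computes $k_*$ exactly in $O(|\mathcal S|^2|\mathcal A|)$ time. This is linear in the size of the transition table, and it is optimal. With one extra logarithmic factor, the algorithm handles arbitrary nonnegative real damage, and it solves total-payoff games with $n$ vertices and nonnegative weights in $O(n^2\log n)$ time. We also show that $k_*$ can be learned without observing every possible transition.

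**Keywords:** Constrained MDPs, safe RL, minimal budget, total-payoff games.

## 1 Introduction

A controller for a physical system is judged on the trajectory that actually occurs. Limits on wear or on unsafe events must therefore hold in every episode, which a bound on their expectation does not ensure. Before optimizing performance under such a limit, an agent needs to know which of its actions leave the limit attainable.

Castellano et al. (2022) answer this question for binary damage. They associate to each state-action pair a minimal budget $k_*(s,a)$, and show that an action is safe exactly when the remaining budget is at least this number. Their main theorem is that iterating a Bellman-like operator from zero converges to $k_*$. It gives no rate, and infinite entries are reached only in the limit. McMahan and Zhu (2024) treat more general costs, mainly over a finite horizon, by augmenting the state space.

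Faster methods come from verification. When every policy terminates, $k_*$ is a probability-one quantile in the sense of Ummels and Baier (2013), whose algorithm discovers states in increasing order of budget. In this setting each round can be done in one pass. This gives time $O(|\mathcal S|m)$ for a kernel with $m$ nonzero entries, which is $O(|\mathcal S|^3|\mathcal A|)$ in general. The budget is also the value of an energy game. For games with $n$ vertices, $m$ edges and integer weights up to $W$, Brim et al. (2011) obtain time $O(nmW)$. The Dijkstra-type algorithm of Khachiyan et al. (2006) is faster, but applies here only when every cycle carries damage (see Casares and Ohlmann, 2021). Otherwise, even deciding which budgets are finite is a Büchi game. Chatterjee and Henzinger (2014) solve those games in $O(n^2)$ time, but their algorithm does not give the budgets.

In this work we compute all the budgets in $O(|\mathcal S|^2|\mathcal A|)$ time, which saves a factor $|\mathcal S|$ and cannot be improved in terms of $|\mathcal S|$ and $|\mathcal A|$. From Chatterjee and Henzinger we take the idea of ignoring actions with many successors, at geometrically varying scales. Halving a size parameter along a recursion follows the parity game algorithm of Parys (2019). The difficulty is that ignoring actions produces wrong budgets, and later budgets depend on them. We show that one pass repairs enough of the answer, and that the total work, including the discarded work, is $O(|\mathcal S|)$ per state-action pair.

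**Paper outline:** Section 2 states the problem and shows that the fixed point iteration is slow. Section 3 develops the algorithm, proves the main result (Theorem 12), and extends it to games. Section 4 treats unknown kernels, and Section 5 concludes. Every proof that is sketched or deferred is given in full in the Appendix.

## 2 Problem formulation

Let $\mathcal M$ be an MDP with finite state and action sets $\mathcal S,\mathcal A$ and kernel $p(s',d\mid s,a)$. The damage $d$ takes finitely many nonnegative values. Rewards do not affect feasibility, so we omit them. Policies may be randomized and history-dependent, and we do not assume that they terminate.

**Definition 1 (Minimal budget).** With $\inf\emptyset=\infty$, let
$$k_*(s,a)=\inf\Big\{k\ge0:\ \exists\pi,\ P_\pi\Big(\sum_{t\ge0}D_{t+1}\le k\ \Big|\ S_0=s,A_0=a\Big)=1\Big\}.$$

Let $\Gamma(s,a)$ be the set of possible successors of $(s,a)$. For $s'\in\Gamma(s,a)$, let $w(s,a,s')$ be the largest $d$ with $p(s',d\mid s,a)>0$. The table $w$ is our input. For binary damage it is obtained by reading the $2|\mathcal S|^2|\mathcal A|$ entries of $p$. We measure time on a unit-cost random access machine, where real numbers are only added and compared. We assume $|\mathcal S||\mathcal A|\ge2$.

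For binary damage and terminating policies, Castellano et al. (2022) prove that $k_*$ is a fixed point of
$$(\mathcal Tk)(s,a)=\max_{s'\in\Gamma(s,a)}\Big[w(s,a,s')+\min_{a'}k(s',a')\Big],\tag{1}$$
and that $k_t:=\mathcal T^t0$ converges to it. This can take a long time even when all budgets are finite.

**Proposition 2 (The budget iteration is slow).** For every $h\ge2$ there is an MDP with $2h+1$ states, two actions and binary damage in which every policy terminates, $k_*$ is finite, and $k_t\ne k_*$ for all $t<h^2$.

*Proof.* Take a chain $x_0,\dots,x_h$, with $x_0$ terminal, and a ring $y_0,\dots,y_{h-1}$ indexed modulo $h$. Each action at a nonterminal state ends the episode without damage with probability $1/2$. Otherwise it acts as follows:

- At $x_j$, both actions lead to $x_{j-1}$ with damage.
- At $y_i$, action `exit` leads to $x_h$ without damage.
- At $y_i$, action `stay` leads to $y_{i+1}$, with damage exactly when $i=h-1$.

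Write $v(s)=\min_ak_*(s,a)$. Then $v(x_j)=j$ and
$$v(y_i)=\min\{h,\ \mathbf 1\{i=h-1\}+v(y_{i+1})\}.$$
If some $v(y_i)<h$, going once around the ring gives $v(y_i)=v(y_i)+1$. Hence $v=h$ on the ring, and $k_*(y_0,\texttt{stay})=h$. However, induction on $t$ in (1) gives $k_t(y_i,\texttt{stay})\le\lfloor(t+i)/h\rfloor$. ∎

## 3 Computing the minimal budget

The algorithm calls itself on smaller problems, in which some actions are deleted and some budgets are already fixed. We first describe these problems, then give the algorithm, and finally bound its cost.

### 3.1 Budget systems and their reductions

**Definition 3 (Budget system).** A budget system $G$ has a finite set $X$ of states and a finite set $E$ of *rows*, each owned by one state. A row $e$ has a *floor* $c(e)\in[0,\infty]$, a possibly empty set of successors $\Gamma(e)\subseteq X$, and finite weights $w(e,x)\ge0$ for $x\in\Gamma(e)$. For $u:X\to[0,\infty]$, put
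$$q_u(e)=\max\big(\{c(e)\}\cup\{w(e,x)+u(x):x\in\Gamma(e)\}\big),\qquad (T_Gu)(s)=\min_{e\text{ owned by }s}q_u(e),$$
with $\min\emptyset=\infty$. The *value* $v_G$ is the least fixed point of $T_G$. We write $\|G\|=\sum_e|\Gamma(e)|$.

Since $T_G$ is monotone, the Knaster–Tarski theorem shows that $v_G$ exists and that
$$T_Gu\le u\ \Longrightarrow\ v_G\le u.\tag{2}$$
A state $s$ of finite value owns an *optimal row* $e$, meaning one with $q_{v_G}(e)=v_G(s)$. Such a row satisfies
$$w(e,x)+v_G(x)\le v_G(s)\qquad\text{for all }x\in\Gamma(e).\tag{3}$$
The MDP gives a system $G_{\mathcal M}$ on $\mathcal S$, with one row of floor zero for each pair $(s,a)$.

**Lemma 4 (Budgets are values).** If $v$ is the value of $G_{\mathcal M}$, then $k_*(s,a)=q_v(s,a)$ for every pair.

This is the characterization of Castellano et al. in our notation. The Appendix proves it for general damage and without the termination assumption.

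We use three operations on systems.

- **Pruning.** The system $G^{\le h}$ is obtained by deleting every row with more than $h$ successors.
- **Contraction.** Let $u$ be defined on $R\subseteq X$. To form $G/u$, delete the states in $R$ and the rows they own. In each remaining row $e$, remove every successor $x\in R$, replacing $c(e)$ by $\max\{c(e),w(e,x)+u(x)\}$.
- **Freezing.** Let $u$ be defined on $X$. To form $G[u]$, remove from each row $e$ every successor $x$ with $w(e,x)>0$, replacing $c(e)$ by $\max\{c(e),w(e,x)+u(x)\}$.

Each takes $O(|X|+|E|+\|G\|)$ time. A *lower set* of $G$ is a set of the form $\{v_G<\lambda\}$ or $\{v_G\le\lambda\}$, with $\lambda\in[0,\infty]$.

**Lemma 5 (Pruning preserves small lower sets).** Let $H=G^{\le h}$. Then $v_H\ge v_G$, with equality on every lower set $L$ of $G$ with $|L|\le h$.

*Proof.* We have $T_Gv_H\le T_Hv_H=v_H$, so $v_G\le v_H$ by (2). Let $z$ equal $v_G$ on $L$ and $\infty$ elsewhere. If $z(s)<\infty$, then by (3) an optimal row $e$ of $s$ has all its successors in $L$. It therefore survives in $H$, and $q_z(e)=z(s)$. Hence $T_Hz\le z$, and so $v_H\le z$. ∎

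**Lemma 6 (Contraction preserves values).** If $u$ is the restriction of $v_G$ to $R$, then $v_{G/u}$ is the restriction of $v_G$ to $X\setminus R$.

*Proof.* For $z$ defined on $X\setminus R$, the function $T_{G/u}z$ is the restriction of $T_G(z\cup u)$. Thus the restriction of $v_G$ is a fixed point of $T_{G/u}$. Taking $z=v_{G/u}$, we get $z\cup u\le v_G$. It follows that $T_G(z\cup u)\le v_G=u$ on $R$, while $T_G(z\cup u)=z$ outside $R$. By (2), $v_G\le z\cup u$. ∎

The third operation repairs errors. If a guess is correct strictly below some level, freezing makes it correct on that level too, however many states the level contains.

**Lemma 7 (Freezing completes a level).** Let $\lambda\in[0,\infty]$. Suppose that $u\ge v_G$, with equality on $\{v_G<\lambda\}$. Then $v_{G[u]}\ge v_G$, with equality on $\{v_G\le\lambda\}$.

*Proof.* Write $v=v_G$ and $f=v_{G[v]}$. Since $T_{G[v]}v=v$, we have $f\le v$. This implies $T_Gf\le T_{G[v]}f=f$, so $f=v$ by (2). The floors of $G[u]$ are at least those of $G[v]$. Hence (2) gives $v_{G[u]}\ge v$.

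Let $z$ equal $v$ on $\{v\le\lambda\}$ and $\infty$ elsewhere. Suppose that $z(s)<\infty$, and let $e$ be an optimal row of $s$ in $G$. By (3), a successor $x$ of positive weight has $v(x)<v(s)\le\lambda$, so $u(x)=v(x)$. A successor of weight zero has $v(x)\le\lambda$, so $z(x)=v(x)$. Evaluated in $G[u]$, this row therefore has $q_z(e)=v(s)$. Thus $T_{G[u]}z\le z$, and so $v_{G[u]}\le z$. ∎

A frozen system has only zero weights, and the standard attractor computation solves it.

**Lemma 8 (Systems with zero weights).** If all weights of $G$ are zero, then $v_G$ can be computed by sorting the floors and doing $O(|X|+|E|+\|G\|)$ further work. Every finite value is one of the floors.

*Proof (sketch).* Delete rows in decreasing order of floor. When a state loses its last row, give it the current floor as its value, and delete the rows that lead to it. ∎

### 3.2 Finding the safest states by recursion

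**Definition 9 (Prefix).** Let $f:X\to[0,\infty]$ and $1\le b\le|X|$. Let $\lambda_b(f)$ be the $b$-th smallest entry of $f$, counted with multiplicity. The *$b$-prefix* of $f$ is its restriction to $\{f\le\lambda_b(f)\}$.

A $b$-prefix covers at least $b$ states, and ties can make it much larger. However, fewer than $b$ states lie strictly below its top level. We can find those states in a pruned system, and then recover the top level by freezing.

> **Algorithm 1:** $\mathrm{Prefix}(G,b)$
>
> **Input:** A budget system $G$ on $X$ and an integer $1\le b\le|X|$.
> **Result:** The $b$-prefix of $v_G$.
>
> 1. Let $u$ be the empty function. If $b=1$, go to step 5.
> 2. Set $H\leftarrow G^{\le2b}$.
> 3. Set $u\leftarrow\mathrm{Prefix}(H,\lceil b/2\rceil)$, and let $r$ be the number of states it covers.
> 4. If $r<b$, set $u\leftarrow u\cup\mathrm{Prefix}(H/u,\ b-r)$.
> 5. Extend $u$ to $X$ by $\infty$, and compute $f=v_{G[u]}$ by Lemma 8.
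> 6. Return the $b$-prefix of $f$.

**Lemma 10 (Correctness).** Algorithm 1 returns the $b$-prefix of $v_G$. Moreover, if $b\ge2$ and the output covers at most $2b$ states, then it is the union of the outputs of the recursive calls.

*Proof.* We use induction on $b$. Put $\lambda=\lambda_b(v_G)$ and $L=\{v_G<\lambda\}$, so that $|L|<b$. We claim that in step 5 we have $u\ge v_G$, with equality on $L$. For $b=1$ this holds because $u=\infty$ and $L$ is empty.

Let $b\ge2$. Step 3 returns $v_H$ on a lower set of $H$ with $r\ge\lceil b/2\rceil$ states. If $r\ge b$, this is already the $b$-prefix of $v_H$. Otherwise, by Lemma 6, step 4 completes it to that prefix. Lemma 5 gives $v_H\ge v_G$, with equality on $L$. In particular $\lambda_b(v_H)\ge\lambda$, so the prefix covers $L$. This proves the claim.

By Lemma 7, $f=v_G$ on $\{v_G\le\lambda\}$, and $f\ge v_G>\lambda$ elsewhere. Hence $f$ and $v_G$ have the same $b$-prefix.

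If $\{v_G\le\lambda\}$ has at most $2b$ states, Lemma 5 gives $v_H=v_G$ on this set and $v_H>\lambda$ elsewhere. The $b$-prefixes of $v_H$ and $v_G$ then agree, which is the second statement. ∎

### 3.3 Bounding the total work

A pruned system has at most $2b$ successors per row, and the parameters at each depth of the recursion sum to at most $|\mathcal S|$. Adding over depths would lose a factor $\log|\mathcal S|$. We avoid this loss by following one row through the whole recursion.

For a call $C$, let $b(C)$ be its parameter, and let $\ell_e(C)$ be the number of successors of row $e$ in the system $H$ built by $C$. Set $\ell_e(C)=0$ if $e$ is absent from $H$ or if $b(C)=1$.

**Lemma 11 (Cost of one row).** For every row $e$ and call $C$, the sum of $\ell_e$ over $C$ and all its descendants is at most $96\,b(C)$.

*Proof (sketch).* As long as no output is discarded, a row only loses successors. With $d$ successors left, it costs about $d/\beta$ per settled state at scale $\beta$. It appears only at scales $\beta\ge d/4$, so these costs form a geometric series. By Lemma 10, a call can discard its children's output only if it returns more than twice the number of states requested. That surplus pays for the discarded work. ∎

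**Theorem 12 (Minimal budget in optimal time).** Running $\mathrm{Prefix}(G_{\mathcal M},|\mathcal S|)$ and applying Lemma 4 computes $k_*$ exactly, including its infinite entries. The algorithm is deterministic, and its running time is:

1. $O(|\mathcal S|^2|\mathcal A|)$ for binary damage, and more generally for integer damage bounded by a fixed polynomial in $|\mathcal S||\mathcal A|$;
2. $O\big(|\mathcal S|^2|\mathcal A|\log(|\mathcal S||\mathcal A|)\big)$ for arbitrary nonnegative real damage.

Conversely, any randomized algorithm that computes $k_*$ with probability at least $2/3$ reads $\Omega(|\mathcal S|^2|\mathcal A|)$ kernel entries in expectation on some input. This holds even if damage is binary and every policy terminates.

*Proof (sketch).* There are fewer than $2|\mathcal S|$ calls, each sorts at most $|\mathcal S||\mathcal A|$ floors, and Lemma 11 bounds the total size of their inputs. The lower bound hides one damaging transition in a dense kernel. ∎

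### 3.4 Extension to total-payoff games

A *total-payoff game* is played on a finite weighted directed graph with no sinks and no parallel edges. Each vertex belongs to Min or to Max, and its owner chooses the next edge. Min pays Max the sum of the weights along the infinite play. We take the weights to be nonnegative, and allow cycles of weight zero.

Such a game on $n$ vertices can give Min $\Theta(n^2)$ moves in total, so Theorem 12 does not directly yield a subcubic bound. However, Min's moves can be pruned too.

**Theorem 13 (Games with nonnegative weights).** All values of an $n$-vertex total-payoff game with nonnegative real weights can be computed deterministically in $O(n^2\log n)$ time.

*Proof (sketch).* At scale $b$, keep only the $2b$ lightest edges by which Min can enter each vertex. The conclusion of Lemma 5 still holds, and the pruned system has size $O(nb)$. ∎

## 4 Sample complexity without a consistent kernel

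We return to binary damage, and assume that $p$ is available only through a sampler. Let $\hat p$ be the empirical kernel from $N$ independent samples per pair, and let $\mu$ be the smallest nonzero entry of $p$. Castellano et al. take $N\ge\mu^{-1}\log(2|\mathcal S|^2|\mathcal A|/\delta)$. This makes $\hat p$ *consistent*, meaning that it has the same support as $p$, with probability at least $1-\delta$. We show that a weaker condition suffices.

**Definition 14 (Robust kernel).** Let $\theta\in(0,1]$. The kernel $p$ is *$\theta$-robust* if $k_*$ is unchanged whenever we remove from every $p(\cdot\mid s,a)$ a set of outcomes $(s',d)$ of total probability less than $\theta$, and renormalize.

**Theorem 15 (Learning the minimal budget).** Suppose that $p$ is $\theta$-robust and that
$$N\ge\frac1\theta\log\frac{|\mathcal S||\mathcal A|}{\delta}.$$
With probability at least $1-\delta$, the algorithm of Theorem 12 applied to $\hat p$ returns $k_*$. At unit cost per sample, the total time is $O\big(|\mathcal S||\mathcal A|(N+|\mathcal S|)\big)$.

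*Proof (sketch).* An optimal strategy in an auxiliary game selects, for each pair, one set of outcomes with probability at least $\theta$. It suffices to sample one outcome from each selected set. ∎

**Remark 16 (Robustness and rare transitions).** Every kernel is $\mu$-robust, since no possible outcome can then be removed. Theorem 15 therefore contains the earlier bound. The gap can be large: the undamaged kernel in the lower bound for Theorem 12 is $1$-robust and has $\mu=O(1/|\mathcal S|)$.

**Remark 17 (Sparse kernels).** Theorem 12 is optimal in terms of $|\mathcal S|$ and $|\mathcal A|$. Its gain over the bound $O(|\mathcal S|m)$ is of the order of the average number of successors per pair. When that number is bounded, the two bounds agree.

## 5 Conclusions

The minimal budget, which determines the safe actions for every damage limit, can be computed exactly in time proportional to the size of the transition table. The same recursion handles real-valued damage and two-player games with one extra logarithmic factor. Learning the budget requires only one witnessing outcome per state-action pair. We leave open whether sparse kernels admit a polynomially faster algorithm, a question that includes the corresponding one for Büchi games.

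## Appendix

### Proof of Lemma 4

Suppose that $q_v(s,a)<\infty$. Start with $(s,a)$, and afterwards always choose an action minimizing $q_v(S_t,\cdot)$. Almost surely,
$$D_1+v(S_1)\le q_v(s,a),\qquad D_{t+1}+v(S_{t+1})\le v(S_t)\quad(t\ge1).\tag{4}$$
All these terms are finite. Summing shows that the total damage is at most $q_v(s,a)$. Hence $k_*\le q_v$.

For the converse, let $u(s)=\min_ak_*(s,a)$. If a policy keeps the damage within $k$ from a state $s'$, then conditioning on a first action of positive probability shows that $u(s')\le k$.

Now suppose that a policy keeps the damage within $k$ from $(s,a)$. For each $s'\in\Gamma(s,a)$, the transition to $s'$ with damage $w(s,a,s')$ has positive probability. The continuation after it keeps the damage within $k-w(s,a,s')$, so $w(s,a,s')+u(s')\le k$. Thus $q_u\le k_*$. Minimizing over actions gives $T_{G_{\mathcal M}}u\le u$. By (2) we have $v\le u$, and so $q_v\le q_u\le k_*$. ∎

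### Proof of Lemma 8

For finite $\lambda\ge0$, call $Z\subseteq X$ *$\lambda$-closed* if every state in $Z$ owns a row with floor at most $\lambda$ and all successors in $Z$. Optimal rows show that $\{v_G\le\lambda\}$ is $\lambda$-closed. Conversely, if $Z$ is $\lambda$-closed, then (2) applies to the function equal to $\lambda$ on $Z$ and $\infty$ elsewhere. Hence $\{v_G\le\lambda\}$ is the largest $\lambda$-closed set.

To *clean up*, repeatedly delete a state that owns no remaining row, together with all rows that have it as a successor. The procedure is as follows.

1. Delete the rows of infinite floor and clean up. Assign $\infty$ to the deleted states.
2. For each distinct finite floor $\lambda$, in decreasing order, delete the remaining rows with that floor and clean up. Assign $\lambda$ to the states deleted in this stage.

Just before stage $\lambda$, the deleted rows are exactly those with floor above $\lambda$ or with a deleted successor. The remaining states therefore form a $\lambda$-closed set. No state of a $\lambda$-closed set $Z$ has been deleted, because the first such state would still have owned its row into $Z$. So the remaining set is $\{v_G\le\lambda\}$.

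The family of $\lambda$-closed sets changes only at floors, and below the smallest floor it contains only the empty set. Hence the assigned values are correct.

Keep for each state a count of its remaining rows and a list of the rows that lead to it. Each state, row and successor entry is then processed $O(1)$ times. ∎

### Proof of Lemma 11

We use induction on $b=b(C)$. The claim is trivial if $b=1$ or if $e$ is absent from the input of $C$, so assume neither holds. The children of a call with parameter $b'$ have parameters at most $\lceil b'/2\rceil$, whose sum is at most $b'$.

*Step 1: a subtree in which no output is discarded.* Say that a call $C'$ is *long* if its output covers more than $2b(C')$ states. Form a subtree $\mathcal F$ by descending from $C$ and stopping at every proper descendant that is long or has parameter one. By Lemma 10, each call in $\mathcal F$ other than $C$ outputs exactly the states output by the leaves of its subtree in $\mathcal F$.

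List the states output by the leaves as $x_1,x_2,\dots$, in order of execution and in any order within a leaf. The list has at least $b$ entries, since the children of $C$ together return a $b$-prefix. For $C'\in\mathcal F$, let $t(C')$ count the states output by leaves that finish before $C'$ begins. If $X$ is the state set of $C$, then:

- (a) The state set of $C'$ is $X\setminus\{x_1,\dots,x_{t(C')}\}$.
- (b) $t(C')+b(C')\le b$.
- (c) If $C'$ finishes before $C''\in\mathcal F$ begins, then $t(C'')-t(C')$ is at least the size of the output of $C'$, and hence at least $b(C')$.

Statements (a) and (b) follow by induction down the tree. A first child has the same states and the same $t$ as its parent, and a smaller parameter. If it outputs $r$ states, then the second child loses exactly those states, its $t$ is larger by $r$, and its parameter is the parent's minus $r$. Statement (c) holds because the leaves that produce the output of $C'$ are counted in $t(C'')$ but not in $t(C')$.

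*Step 2: the inner calls of $\mathcal F$.* For $0\le t<b$, let $d(t)$ count the successors of $e$, in the input of $C$, that lie outside $\{x_1,\dots,x_t\}$. This function is nonincreasing. By (a), each inner call $C'$ has either $\ell_e(C')=0$ or
$$\ell_e(C')=d(t(C'))\le2b(C').$$

Fix $\beta\in\{1,2,4,\dots\}$ with $\beta<b$. Consider the inner calls with $\beta<b(C')\le2\beta$ and $\ell_e(C')>0$. None is an ancestor of another, since their children have parameters at most $\beta$. Let $t_1<\dots<t_j$ be their values of $t$. By (b) and (c), these lie in $[0,b)$ and are more than $\beta$ apart. Also $d(t_1)\le4\beta$.

For $i\ge2$, each of the $\beta$ integers $t\in(t_i-\beta,t_i]$ exceeds $t_1$, and so satisfies $d(t_i)\le d(t)\le4\beta$. These intervals are disjoint. Averaging over each of them gives
$$\sum_{i=1}^jd(t_i)\le4\beta+\sum_{t=0}^{b-1}\frac{d(t)}\beta\,\mathbf 1\{d(t)\le4\beta\}.$$
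Now sum over $\beta$. The first terms total less than $8b$. For fixed $t$, the second terms total at most $4+2+1+\dots=8$. The inner calls therefore contribute at most $16b$.

*Step 3: the leaves of $\mathcal F$.* Leaves with parameter one contribute nothing. If there is no long leaf, we are done. Otherwise let $C_1,\dots,C_j$ be the long leaves in order of execution, with parameters $b_1,\dots,b_j$. Each $C_i$ outputs more than $2b_i$ states, so (b) gives
$$2(b_1+\dots+b_{j-1})\le t(C_j)\le b-b_j.$$
Since $b_j\le\lceil b/2\rceil\le2b/3$, we obtain
$$b_1+\dots+b_j\le\frac{b+b_j}2\le\frac{5b}6.$$
By the induction hypothesis, these leaves and their descendants contribute at most $96\cdot5b/6=80b$. The total is at most $16b+80b=96b$. ∎

### Proof of Theorem 12

Correctness follows from Lemmas 4 and 10, because the $|\mathcal S|$-prefix covers every state.

*Upper bounds.* Put $n=|\mathcal S|$ and $P=|\mathcal S||\mathcal A|$. A call with parameter $b$ has at most two children, whose parameters are smaller than $b$ and sum to at most $b$. By induction, its recursion tree has at most $2b-1$ calls. So there are fewer than $2n$ calls in all.

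Apart from recursion and one sort, a call with input $G$ takes $O(P+\|G\|)$ time. At the root, $\|G\|\le nP$. At any other call, $\|G\|\le\|H\|$, where $H$ is the system built by its parent. By Lemma 11,
$$\sum_{\text{calls}}\|G\|\le nP+2\sum_e\sum_C\ell_e(C)\le193\,nP.$$
The time outside sorting is thus $O(nP)$, including the final evaluation of $q_v$.

Comparison sorting costs $O(P\log P)$ per call, which gives part 2.

Suppose now that the weights are integers at most $W$. By Lemma 8, new finite floors and values arise only in a contraction or a freezing. Each such operation raises the largest finite floor or value seen so far by at most $W$. There are at most two of them per call, so every finite floor is an integer at most $4nW$. If $W\le P^{O(1)}$, radix sort in base $P$ takes $O(P)$ time per call. This gives part 1.

*Lower bound.* Let $n\ge3$ and $h=\lfloor(n-1)/2\rfloor$. Choose disjoint sets $U,V$ of $h$ nonterminal states each. Every action in $U$ leads to a uniformly random state of $V$, and every other action leads to the terminal state. There is no damage, so $k_*=0$.

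For each $(s,a,s')\in U\times\mathcal A\times V$, form a variant in which this one transition is damaging. The variant has $k_*(s,a)=1$, and it differs only in the two entries $p(s',0\mid s,a)$ and $p(s',1\mid s,a)$.

Run the algorithm on the original and on the variant with the same random bits. The runs agree until one of these two entries is read. The output is zero with probability at least $2/3$ in the first run, and at most $1/3$ in the second. So on the original input, one of the two entries is read with probability at least $1/3$. These pairs of entries are disjoint for different triples. The expected number of entries read is therefore at least $h^2|\mathcal A|/3$. ∎

### Proof of Theorem 13

Build a system $G$ on the vertices, with all floors zero. A Max vertex owns one row containing all its outgoing edges. A Min vertex owns one row for each outgoing edge. Call these *Max rows* and *Min rows*.

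The value of the game is $v_G$. Indeed, by following optimal rows, Min pays at most $v_G$, as in (4). By backward induction, Max can collect at least $T_G^t0$ in $t$ steps. Since $T_G$ is monotone and continuous on $[0,\infty]^X$, these iterates increase to $v_G$.

Row deletion and contraction preserve three properties. Each Max state owns at most one row. Each Min row has either no successor, or one successor and floor zero. Min rows with the same successor have different owners.

In step 2 of Algorithm 1, now form $H$ as follows.

1. Delete the Max rows with more than $2b$ successors.
2. For each state $y$, keep the $2b$ lightest Min rows with successor $y$, or all of them if there are fewer. Break ties arbitrarily.
3. For each Min state, among its rows without successors keep only one of least floor.

*Correctness.* We check the conclusion of Lemma 5 for a lower set $L$ with $|L|\le2b$. Rule 3 does not change the operator, and rule 1 is covered by the earlier proof. For rule 2, let $s\in L$ have finite value, and let $e$ be an optimal Min row of $s$ with successor $y$. If a Min row $e'$ of a state $s'$ has successor $y$ and $w(e',y)\le w(e,y)$, then
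$$v_G(s')\le w(e',y)+v_G(y)\le v_G(s),$$
so $s'\in L$. There are thus at most $2b$ such rows, including $e$, and all of them are kept. The rest of the proof of Lemma 5 is unchanged. Lemma 10 uses pruning only through Lemma 5, so the algorithm remains correct.

*Running time.* The new pruning takes linear time by deterministic selection (Blum et al., 1973). The system $H$ has $O(nb)$ rows and successor entries. The parameters at each depth sum to at most $n$, and there are $O(\log n)$ depths. Hence the inputs of all calls have total size $O(n^2\log n)$.

Before sorting in step 5, apply rule 3 to $G[u]$. Every Min row that still has a successor has floor zero, so each state now owns at most one row with nonzero floor. Sorting therefore costs $O(n\log n)$ in each of the fewer than $2n$ calls. The total is $O(n^2\log n)$. ∎

### Proof of Theorem 15

We use the following case of positional determinacy for energy games (Bouyer et al., 2008; see Casares and Ohlmann, 2021, Theorem 1). In a total-payoff game with nonnegative integer weights, Max can fix one outgoing edge at each Max vertex so as to secure the value from every starting vertex.

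Consider the following game. At a state $s$, Min picks an action $a$. At $(s,a)$, Max picks a set $O$ of possible outcomes with $p(O\mid s,a)\ge\theta$. Min then picks $(s',d)\in O$, pays $d$, and moves to $s'$. Of two parallel moves we keep the cheaper. The value $g$ of this game satisfies
$$g(s)=\min_ag(s,a),\qquad g(s,a)=\max_O\ \min_{(s',d)\in O}\,[d+g(s')].$$

For each pair, the outcomes with $d+g(s')>g(s,a)$ have total probability less than $\theta$. Otherwise Max could choose them and exceed $g(s,a)$. Remove these outcomes from the kernel. In the resulting system we have $q_g(s,a)\le g(s,a)$, so by (2) and Lemma 4 its minimal budget is at most $g$. Robustness now gives $k_*\le g$.

Let $(s,a)\mapsto O_{s,a}$ be an optimal positional strategy of Max. It depends only on $p$ and $\theta$. The probability that the samples miss some $O_{s,a}$ is at most
$$|\mathcal S||\mathcal A|(1-\theta)^N\le|\mathcal S||\mathcal A|e^{-\theta N}\le\delta.$$
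Suppose that none is missed, and let $\hat k$ be the minimal budget of $\hat p$. Against this strategy, let Min choose actions minimizing $\hat k$, and a sampled outcome from each $O_{s,a}$. The play uses only transitions of $\hat p$, so by (4) it costs at most $\hat k(s,a)$ from $(s,a)$. Hence $g\le\hat k$.

Finally, the support of $\hat p$ is contained in that of $p$, so (2) and Lemma 4 give $\hat k\le k_*$. Therefore $\hat k=k_*$. Building $\hat p$ takes $O(|\mathcal S||\mathcal A|(N+|\mathcal S|))$ time, and Theorem 12 bounds the rest. ∎
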